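# A SHARP GEOMETRIC THRESHOLD FOR AN EXPLICIT EXTRAGRADIENT ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit extragradient algorithm of Oyewole, Jolaoso and Mewomo, with projections onto the feasible set itself and with the hyperplane step taken in the dual space. Let $E$ be a 2-uniformly convex and uniformly smooth Banach space of dimension at least two, with convexity constant $\kappa(E)$. For a constant averaging weight $\beta$ and a linesearch that starts from the unit step, we prove that the algorithm converges strongly on all solvable pseudomonotone problems satisfying standard continuity conditions if and only if $\kappa(E)\le 4-2\beta$. Beyond this threshold it fails on a smooth convex minimization problem with five linear constraints. In $L_p$, $1<p\le2$, this algorithm converges for all admissible parameters exactly when $p\ge 3/2$, and for some admissible parameters exactly when $p>5/4$. If the hyperplane step is taken in the primal space, the algorithm can fail in every such $E$ that is not a Hilbert space.

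*Key words and phrases.* Variational inequality; pseudomonotone operator; extragradient algorithm; 2-uniform convexity; sharp threshold.

*Mathematics Subject Classification:* 47J25, 47J20, 46B20, 65K15.

## 1. INTRODUCTION

Let $E$ be a real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $A:E\to E^*$. We consider the Variational Inequality Problem (VIP) of finding $x\in C$ with

$$\langle Ax,y-x\rangle\ge0\quad\forall y\in C,\tag{1.1}$$

and write $S=VI(C,A)$ for its solution set.

Korpelevich's extragradient method [10] needs a Lipschitz constant of $A$. Iusem and Svaiter [8] avoided this by searching along a feasible segment for a point $y$ such that the hyperplane $\{x:\langle Ay,x-y\rangle=0\}$ separates the current point $w$ from $S$. In a Hilbert space, the projection of $w$ onto this hyperplane is

$$w-\gamma Ay,\qquad \gamma=\frac{\langle Ay,w-y\rangle}{\|Ay\|^2}.\tag{1.2}$$

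Kanzow and Shehu [9] projected this point onto $C$, averaged the result with $w$ using a weight $\beta_n$, and added an anchoring step. They obtained strong convergence for monotone operators in Hilbert spaces.

In Banach spaces, one can replace (1.2) by a Bregman projection onto the hyperplane, as Iusem and Nasri [7] did. The step length must then be found from a nonlinear equation. One can also scale $\gamma$ by a strong convexity constant, as in the mirror Polyak step of D'Orazio et al. [6]. Oyewole, Jolaoso and Mewomo [11] kept (1.2) unscaled. Their Theorem 4.6 asserts strong convergence in every 2-uniformly convex and uniformly smooth space.

Since $w\in E$ and $Ay\in E^*$, formula (1.2) needs an interpretation outside Hilbert spaces. With $J$ the duality mapping, its two natural explicit readings are the *dual step* $J^{-1}(Jw-\gamma Ay)$ and the *primal step* $w-\gamma J^{-1}Ay$. In this paper we determine the spaces in which they work.

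We also multiply $\gamma$ by a relaxation factor $\rho>0$, and we denote the first trial step of the linesearch by $s\in(0,1]$. Let $\kappa(E)$ be the constant in (2.4). For Algorithm 3.4, under the assumptions of Section 3, our results are the following.

(i) If $\rho\kappa(E)\le4-2\beta_n$ for all large $n$, the dual step gives strong convergence (Theorem 4.4). Equality is allowed.

(ii) If $s\rho\kappa(E)>4-2\liminf\beta_n$, there is a Lipschitz pseudomonotone problem in $E$ on which no weak cluster point of the iterates is a solution. For constant $\beta_n$, it can be taken to be a smooth convex minimization problem (Theorem 5.1). For $s=1$ and constant $\beta_n$, (i) and (ii) are complementary.

(iii) If $E$ is not a Hilbert space, the primal step can stall at a non-solution, even for a constant operator (Proposition 5.5).

The closest earlier result known to us is due to Cegielski [3]; see also [4]. In a Hilbert space, the product of an $a$-relaxed and a $b$-relaxed cutter with a common fixed point and $ab<4$ is a $\frac{4(a+b-ab)}{4-ab}$-relaxed cutter, and this constant cannot be reduced. For $(a,b)=(\rho,1)$, this gives Fejér monotonicity of the averaged step when $\rho\le4-2\beta$. So the one-step estimate behind (i) is known in Hilbert spaces. We extend it to Banach spaces and prove convergence at the endpoint. Our main contribution is (ii), which gives an entire failing orbit, generated by the linesearch from a single operator, in each individual space beyond the threshold.

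Section 2 collects the tools and Section 3 states the algorithm. Convergence is proved in Section 4, and the counterexamples are constructed in Section 5.

## 2. PRELIMINARIES

Let $E$ be 2-uniformly convex and uniformly smooth. The normalized duality mapping $J$, which is the derivative of $\frac12\|\cdot\|^2$, is a bijection from $E$ onto $E^*$ and is uniformly continuous on bounded sets. Put
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$
Direct expansion gives

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle Jz-Jy,x-z\rangle,\tag{2.1}$$
$$\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle,\tag{2.2}$$

and, whenever $Jx=(1-\beta)Jw+\beta Jv$,

$$\phi(p,x)=(1-\beta)[\phi(p,w)-\phi(x,w)]+\beta[\phi(p,v)-\phi(x,v)].\tag{2.3}$$

The *convexity constant* $\kappa=\kappa(E)$ is the least number such that

$$\|x-y\|^2\le\kappa\,\phi(x,y)\quad\forall x,y\in E.\tag{2.4}$$

It is finite by 2-uniform convexity [13], and $\kappa\ge1$. By (2.2), $J^{-1}$ is $\kappa$-Lipschitz. If $\kappa=1$, adding (2.4) for $x$ and $-x$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, which implies the parallelogram law. Hence $\kappa=1$ exactly for Hilbert spaces.

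For $L_p$ of dimension at least two, $1<p\le2$, we have $\kappa=1/(p-1)$. The upper bound is the optimal 2-uniform convexity inequality [2]. The lower bound follows by taking $y=(1,1)$ and $x=(1+t,1-t)$ in $\ell_p^2$ and letting $t\to0$.

Let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ over $C$, and let $N_C$ denote the normal cone.

**Lemma 2.1** ([1]). *For $q\in C$, we have $q=\Pi_Cx$ if and only if $Jx-Jq\in N_C(q)$. In that case $\phi(y,q)+\phi(q,x)\le\phi(y,x)$ for all $y\in C$.*

The operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in E$.

**Lemma 2.2** (Minty's lemma, see [5]). *If $A$ is continuous and pseudomonotone, then $S=\{p\in C:\langle Ay,y-p\rangle\ge0\ \forall y\in C\}$. In particular, $S$ is closed and convex.*

**Lemma 2.3** ([12]). *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nc_n$. Suppose that $\limsup_kc_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

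The next lemma provides a place where $J^{-1}$ is nearly Euclidean in two coordinates, while $\|\cdot\|^2$ underestimates the Euclidean square of one direction by a factor close to $\kappa$.

**Lemma 2.4.** *Let $\dim E\ge2$ and $k_0<\kappa$. There are $x_0\in E$ and linearly independent $e_1,e_2\in E^*$ such that $\|e_1\|^{-2}>k_0$ and, as $\zeta\to0$ in $\mathbb R^2$,*

$$\langle e_i,\,J^{-1}(Jx_0+\zeta_1e_1+\zeta_2e_2)-x_0\rangle=\zeta_i+o(|\zeta|),\qquad i=1,2.\tag{2.5}$$

*Proof.* If $\kappa=1$, take an orthonormal pair. Otherwise we may assume $k_0\ge1$. For a two-dimensional subspace $F\subset E^*$, let $\psi_F$ be the restriction of $\frac12\|\cdot\|^2$ to $F$. Its derivative is Lipschitz, so $\psi_F''$ exists almost everywhere.

Suppose that $\psi_F''(f)[e,e]\le k_0\|e\|^2$ for all $F$, all $e\in F$ and all $f\in F\setminus\{0\}$ where $\psi_F''$ exists. Integration along almost every segment, together with continuity, gives
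$$\tfrac12\|Jy+e\|^2\le\tfrac12\|y\|^2+\langle e,y\rangle+\tfrac{k_0}2\|e\|^2\qquad\forall y\in E,\ e\in E^*.$$
Insert this in $\frac12\|x\|^2\ge\langle Jy+e,x\rangle-\frac12\|Jy+e\|^2$ with $e=J(x-y)/k_0$. We get $k_0\phi(x,y)\ge\|x-y\|^2$, contradicting $k_0<\kappa$.

Hence $\psi_F''(f)[e,e]>k_0\|e\|^2$ for some $F$, $e$ and $f\ne0$. By homogeneity, $\psi_F''(f)[f,\cdot]=\psi_F'(f)$. Thus $\psi''_F(f)[f,f]=\|f\|^2$ and $|\psi_F''(f)[f,e]|\le\|f\|\|e\|$. Since $k_0\ge1$, the Gram determinant of $f,e$ for $\psi_F''(f)$ is positive, so $\psi_F''(f)$ is an inner product on $F$. Take an orthonormal basis $e_1,e_2$ for it with $e_1$ parallel to $e$, and put $x_0=J^{-1}f$. □

## 3. EXPLICIT EXTRAGRADIENT METHOD

**Statement 3.1.** From now on, $E$ is 2-uniformly convex and uniformly smooth, $\dim E\ge2$, and $C\subset E$ is nonempty, closed and convex.

**Assumption 3.2.**

A1. $A:E\to E^*$ is pseudomonotone and uniformly continuous on bounded sets.

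A2. $S\neq\emptyset$.

A3. If $u_k\in C$, $u_k\rightharpoonup q$ and $\|Au_k\|\to0$, then $q\in S$.

By A1, $A$ is bounded on bounded sets. Given A1, condition A3 holds if $A$ is monotone (by Lemma 2.2) or weakly sequentially continuous. In particular it holds in finite dimensions.

**Assumption 3.3.** The parameters are called *admissible* if

B1. $\eta,\mu\in(0,1)$, $\lambda,s\in(0,1]$ and $\rho>0$;

B2. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

B3. $\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.

**Algorithm 3.4.**

*Step I:* Choose admissible parameters and $x_0\in C$. Put $x_1=x_0$ and $n=1$.

*Step II:* Compute
$$\bar w_n=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jx_n),\quad w_n=\Pi_C\bar w_n,\quad z_n=\Pi_CJ^{-1}(Jw_n-\lambda Aw_n).$$
If $z_n=w_n$, put $b_n=0$ and go to Step IV.

*Step III:* Let $\theta_n$ be the first of $s,s\eta,s\eta^2,\dots$ for which $y_n=w_n-\theta_n(w_n-z_n)$ satisfies
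$$\langle Ay_n,w_n-z_n\rangle\ge\frac\mu2\phi(w_n,z_n).\tag{3.1}$$
Put $b_n=\dfrac{\langle Ay_n,w_n-y_n\rangle}{\|Ay_n\|^2}Ay_n$.

*Step IV:* Compute
$$v_n=\Pi_CJ^{-1}(Jw_n-\rho b_n),\qquad x_{n+1}=J^{-1}((1-\beta_n)Jw_n+\beta_nJv_n).$$

*Step V:* Increase $n$ by one and return to Step II.

**Remark 3.5.** The dual reading of the algorithm in [11] has $\rho=1$. It has $s=1$ or $s=\eta$ according to whether the backtracking exponent starts at $0$ or at $1$; both conventions occur there. Our setting differs in three further respects.

- We project onto $C$ instead of a linearization $C_n$ of its constraints.
- We project $\bar w_n$ onto $C$, since $J(C)$ need not be convex.
- We assume A3.

None of these affects the counterexamples of Section 5. There the constraints are affine, so $C_n=C$; moreover $\bar w_n\in C$ for all $n$, and A3 holds.

**Proposition 3.6.** *Under A1, Algorithm 3.4 is well defined, and*
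$$\langle b_n,w_n-p\rangle\ge\|b_n\|^2\qquad\forall p\in S.\tag{3.2}$$

*Proof.* Lemma 2.1 gives $\lambda\langle Aw_n,w_n-z_n\rangle\ge\langle Jw_n-Jz_n,w_n-z_n\rangle$. By (2.2) and (2.4),
$$\langle Aw_n,w_n-z_n\rangle\ge\frac\mu2\phi(w_n,z_n)+\frac{\|w_n-z_n\|^2}{2\kappa}.\tag{3.3}$$
If $z_n\ne w_n$, continuity shows that the linesearch stops, and then $Ay_n\neq0$. Furthermore $\langle b_n,w_n-y_n\rangle=\|b_n\|^2$, while $\langle b_n,y_n-p\rangle\ge0$ by Lemma 2.2. □

## 4. CONVERGENCE ANALYSIS

**Lemma 4.1.** *Let $p\in S$. If $\rho\kappa\le4-2\beta_n$, then $\phi(p,x_{n+1})\le\phi(p,w_n)$.*

*Proof.* Omit the index $n$, and put $x=x_{n+1}$, $d=w-v$ and $\nu=Jw-\rho b-Jv\in N_C(v)$. By (2.1),
$$\phi(p,w)-\phi(p,v)=\phi(v,w)+2\langle\nu,v-p\rangle+2\rho\langle b,w-p\rangle-2\rho\langle b,d\rangle .$$
By (2.4) and the triangle inequality,
$$(1-\beta)\phi(x,w)+\beta\phi(x,v)\ge\frac{\beta(1-\beta)}\kappa\|d\|^2 .$$
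Inserting both relations in (2.3) and completing the square, we get

$$\frac{\phi(p,w)-\phi(p,x)}\beta\ge\sum_{i=1}^4R_i+\frac{2-\beta}\kappa\Big(\|d\|-\frac{\rho\kappa}{2-\beta}\|b\|\Big)^2+\rho\Big(2-\frac{\rho\kappa}{2-\beta}\Big)\|b\|^2,\tag{4.1}$$

where
$$R_1=\phi(v,w)-\|d\|^2/\kappa,\qquad R_2=2\langle\nu,v-p\rangle,$$
$$R_3=2\rho(\langle b,w-p\rangle-\|b\|^2),\qquad R_4=2\rho(\|b\|\|d\|-\langle b,d\rangle).$$
All six terms on the right of (4.1) are nonnegative. □

The last term of (4.1) vanishes at the threshold. We next show that the other five cannot all be small unless $b$ is small.

**Lemma 4.2.** *Let $p\in S$, and let $\rho\kappa\le4-2\beta_n$ for large $n$. Suppose that, along a subsequence, $w_n$ is bounded and $\phi(p,w_n)-\phi(p,x_{n+1})\to0$. Then $b_n\to0$ along that subsequence.*

*Proof.* Along the subsequence, $b_n$ is bounded by (3.2), and then $v_n$ is bounded by Lemma 2.1. If the assertion fails, we may assume that $\|b_n\|\to B>0$ and $\beta_n\to\beta\in(0,1)$. All six terms in (4.1) tend to zero. Omitting indices again, we obtain $\rho\kappa=4-2\beta$ and
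$$\|d\|\to2B,\qquad\langle b,d\rangle\to2B^2,\qquad\langle b,w-p\rangle\to B^2 .$$
Hence $\phi(d,2J^{-1}b)=\|d\|^2-4\langle b,d\rangle+4\|b\|^2\to0$, and so $Jd-2b\to0$.

The functions $\Psi(u)=\phi(u,w)-\|u-w\|^2/\kappa$ are nonnegative. On a bounded set, their derivatives have a common modulus of continuity $\omega$. Therefore $\|\Psi'(v)\|\le\Psi(v)/t+\omega(t)$ for $0<t\le1$. Since $\Psi(v)=R_1\to0$, we get
$$\Psi'(v)=2(Jv-Jw)+2Jd/\kappa\to0 .$$
It follows that
$$\nu=\Big(\frac2\kappa-\rho\Big)b+o(1)=-\frac{2(1-\beta)}\kappa\,b+o(1).$$
But $\langle b,v-p\rangle=\langle b,w-p\rangle-\langle b,d\rangle\to-B^2$. Thus $R_2\to4(1-\beta)B^2/\kappa>0$, a contradiction. □

The remaining arguments follow the usual pattern for anchored linesearch methods; compare [9, 11].

**Lemma 4.3.** *Let Assumption 3.2 hold. If $w_n\rightharpoonup q$ and $b_n\to0$ along a subsequence, then $q\in S$.*

*Proof.* We work along the subsequence and put $r_n=w_n-z_n$. By (3.3), $r_n$ is bounded, and hence so is $Ay_n$. Suppose that $\|r_n\|$ is bounded away from zero along a further subsequence. Since
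$$\|b_n\|\|Ay_n\|=\theta_n\langle Ay_n,r_n\rangle\ge\frac{\mu\theta_n}{2\kappa}\|r_n\|^2,$$
we have $\theta_n\to0$ there. So the trial point $y_n'=w_n-\theta_nr_n/\eta$ is rejected for large $n$, and $Ay_n'-Aw_n\to0$. This contradicts (3.3). Hence $r_n\to0$.

Fix $x\in C$. Lemma 2.1 gives $\lambda\langle Aw_n,x-z_n\rangle\ge\langle Jw_n-Jz_n,x-z_n\rangle$, and consequently
$$\varepsilon_n:=\max\{0,-\langle Aw_n,x-w_n\rangle\}\to0.$$
If $\liminf\|Aw_n\|=0$, then $q\in S$ by A3. Otherwise, choose a bounded sequence $u_n$ with $\langle Aw_n,u_n\rangle=1$. Pseudomonotonicity yields
$$\langle A(x+\varepsilon_nu_n),x+\varepsilon_nu_n-w_n\rangle\ge0 .$$
In the limit, $\langle Ax,x-q\rangle\ge0$. Since $q\in C$, Lemma 2.2 applies. □

**Theorem 4.4.** *Let Statement 3.1 and Assumptions 3.2 and 3.3 hold. If $\rho\kappa(E)\le4-2\beta_n$ for all large $n$, then the sequence $\{x_n\}$ of Algorithm 3.4 converges strongly to $p=\Pi_Sx_0$.*

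*Proof.* Put $a_n=\phi(p,x_n)$ and $c_n=2\langle Jx_0-Jp,\bar w_n-p\rangle$. For large $n$, Lemmas 4.1 and 2.1 give
$$a_{n+1}\le\phi(p,w_n)\le\phi(p,\bar w_n)-\phi(w_n,\bar w_n).\tag{4.2}$$
By (2.3) and (2.1),
$$\phi(p,\bar w_n)\le(1-\alpha_n)a_n+\alpha_n\min\{\phi(p,x_0),c_n\}.\tag{4.3}$$
Thus $x_n$, $\bar w_n$ and $w_n$ are bounded, and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nc_n$ for large $n$.

Take a subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. By (4.2) and (4.3), both $\phi(w_n,\bar w_n)$ and $\phi(p,w_n)-a_{n+1}$ tend to zero along it. By Lemmas 4.2 and 4.3, all weak cluster points of $\{\bar w_{n_k}\}$ belong to $S$. Lemma 2.1 then gives $\limsup c_{n_k}\le0$. Hence $a_n\to0$ by Lemma 2.3, and $x_n\to p$ by (2.4). □

## 5. A MODEL PROBLEM AND SHARPNESS RESULTS

**Theorem 5.1.** *Let $E$ be as in Statement 3.1, and let admissible parameters satisfy*
$$s\rho\,\kappa(E)>4-2\liminf_{n\to\infty}\beta_n .$$
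*Then there are an intersection $C$ of five closed half-spaces, a point $x_0\in\operatorname{int}C$, and a bounded, Lipschitz, weak-to-norm continuous, pseudomonotone operator $A:E\to E^*$ with $S\neq\emptyset$, such that Algorithm 3.4 satisfies*
$$\inf\{\langle e,q-x_n\rangle:\ n\ge1,\ q\in S\}>0\tag{5.1}$$
*for some $e\in E^*$. Moreover, $\bar w_n\in C$ for all $n$. If $\beta_n$ is constant, $A$ can be taken to be the derivative of a $C^\infty$ convex function.*

In suitable coordinates, the feasible set is a thin rhombus with one tip cut off, and the operator points the iterates toward that tip. The hyperplane steps cross the rhombus almost at right angles and overshoot its sides. Beyond the threshold, projecting back onto the slanted sides undoes their progress.

### 5.1. The construction

**Constants.** Choose $\beta\in(0,1)$ and $N\geq1$ such that $s\rho\kappa>4-2\beta$ and $\beta_n\ge\beta$ for $n\ge N$. If $\beta_n$ is constant, let $\beta$ be its value. By Lemma 2.4, there are $x_0,e_1,e_2$ satisfying (2.5) and
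$$K:=s\rho\|e_1\|^{-2}>4-2\beta .$$
Define
$$\ell=\frac{1-\beta}{2-\beta},\qquad c=1-2\ell=\beta(1-\ell),\qquad g=K(1-\ell)-2>0,\qquad\delta=\frac{\beta g\ell}4 .$$
Choose an integer $m\ge1$ with $2K\eta^m<\delta$, and put $\theta_*=s\eta^m$ and $\bar\beta=\sup\beta_n<1$. Fix any $\sigma$ with
$$0<\sigma<\min\{\ell/4,\ \delta/8,\ (1-\bar\beta)/8\}.$$
Finally, put
$$M=\max\Big\{\frac3\lambda,\frac{32}{\ell\theta_*}\Big\},\qquad\Gamma=2K+2,\qquad R=2K+(N+1)\Gamma+\delta+1 .$$
The number $\varepsilon>0$ is chosen last and is sufficiently small. The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in $n$ and in the points considered.

**The feasible set.** Write $\Lambda\zeta=\zeta_1e_1+\zeta_2e_2$. For $t>0$, define
$$x[\zeta]=J^{-1}(Jx_0+t\Lambda\zeta),\qquad Px=t^{-1}\big(\langle e_1,x-x_0\rangle,\langle e_2,x-x_0\rangle\big).$$
The map $P:E\to\mathbb R^2$ is affine and onto. By (2.5), we can fix $t=t(\varepsilon)$ such that
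$$|Px[\zeta]-\zeta|\le\varepsilon^3\quad\text{for }|\zeta|\le2.\tag{5.2}$$
Let
$$Q=\{(X,T):|X|+\varepsilon|T|\le\varepsilon,\ T\le1-\varepsilon\},\qquad C=P^{-1}(Q).$$
Then $Q$ lies in the closed unit disc, $C$ is an intersection of five half-spaces, and $x_0\in\operatorname{int}C$. Let $\pi$ be the Euclidean projection onto $Q$.

**Lemma 5.2.** *For each $\zeta\in\mathbb R^2$, we have $\Pi_Cx[\zeta]=x[\zeta']$ for some $\zeta'$ with $|\zeta'-\pi\zeta|\le2\varepsilon^3$. Also, for all $|\zeta|,|\zeta'|\le2$,*
$$\phi(x[\zeta],x[\zeta'])=t^2\big(|\zeta-\zeta'|^2+O(\varepsilon^3)\big).$$

*Proof.* Let $q=\Pi_Cx[\zeta]$. Since $N_C(q)=\Lambda N_Q(Pq)$, Lemma 2.1 gives $q=x[\zeta']$ with $\zeta-\zeta'\in N_Q(Pq)$. The map $\zeta\mapsto Px[\zeta]$ is monotone. If $|\zeta'|>2$, then $u=\zeta'/|\zeta'|$ would satisfy
$$Pq\cdot u\ge Px[2u]\cdot u\ge2-\varepsilon^3>1,$$
which is impossible. Hence $|Pq-\zeta'|\le\varepsilon^3$. The first assertion now follows from $Pq=\pi(\zeta+Pq-\zeta')$ and the nonexpansiveness of $\pi$. The second follows from (5.2) and
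$$\phi(x,y)=2\int_0^1\big\langle Jy-Jx,\ J^{-1}(Jx+\vartheta(Jy-Jx))-x\big\rangle\,d\vartheta.\qquad\square$$

**The operator.** Put $X_*=-(1-s)\sigma\varepsilon$, and consider the affine functions
$$h_0=M\Big(\frac{\theta_*}2-T\Big)-\frac{\sigma\varepsilon}\lambda X,\qquad h_\pm=\frac2\ell\Big(\pm\frac{X-X_*}\varepsilon-\ell T\Big).$$
Their gradients are
$$a_0=\Big(-\frac{\sigma\varepsilon}\lambda,-M\Big),\qquad a_\pm=\frac2{\ell\varepsilon}(\pm1,-\varepsilon\ell).$$
Let $h$ be the convolution of $\max\{h_0,h_+,h_-\}$ with a smooth probability density supported in the disc of radius $\varepsilon^3$. Then $h$ is smooth and convex, and $\nabla h$ is bounded and Lipschitz.

On $Q$ we have $|h_\pm|\le4/\ell$, whereas $M\theta_*/4\ge8/\ell$. Each of the three functions varies by $O(\varepsilon^2)$ on a disc of radius $\varepsilon^3$. Therefore:

- On $Q_{\rm low}:=Q\cap\{T\le\theta_*/4\}$, we have $\nabla h=a_0$.
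- On $Q\cap\{T\ge3\theta_*/4\}$, the gradient $\nabla h$ is a convex combination of $a_+$ and $a_-$. It equals $a_\pm$ where $\pm(X-X_*)\ge\varepsilon^3$.

The strips $Q_j=Q\cap\{|T-s\eta^j|\le2\varepsilon\}$, $0\le j\le m$, are disjoint and lie in the second region. Put $\chi_0=\mu\ell/32$. Choose a smooth function $\chi:\mathbb R^2\to[\chi_0,1]$, constant outside a compact set, such that

- $\chi=1$ on $Q_{\rm low}$, on $Q_m$, and on $Q_0\cap\{|X-X_*|\ge2\varepsilon^3\}$;
- $\chi=\chi_0$ on $Q_1,\dots,Q_{m-1}$, and on $Q_0\cap\{|X-X_*|\le\varepsilon^3\}$.

Define
$$Ax=t\,\chi(Px)\,\Lambda\nabla h(Px).$$
This is a positive function times the derivative of the convex function $t^2h\circ P$, so it is pseudomonotone. It is also bounded, Lipschitz and weak-to-norm continuous.

A point $q\in C$ solves (1.1) exactly when $Pq$ minimizes $h$ over $Q$. Thus $S\ne\emptyset$. At a point of $Q_{\rm low}$, the direction toward $(0,1-\varepsilon)$ is a strict descent direction for $h$. Hence
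$$P(S)\subset\{T>\theta_*/4\}.\tag{5.3}$$

### 5.2. One iteration

We say that $x[(\varepsilon\xi,\varepsilon^2\tau)]$ has *coordinates* $(\xi,\tau)$. Coordinates are affine in $Jx$, and $x_0$ has coordinates $(0,0)$. Let
$$D=\{(\xi,\tau):|\xi|\le(1+\bar\beta)/2,\ -1\le\tau\le R\}.$$
For $a\ge0$, write $\operatorname{sh}_a(\tau)=\operatorname{sgn}(\tau)\max\{|\tau|-a,0\}$.

**Lemma 5.3.** *Suppose that $\bar w_n$ has coordinates $(\xi,\tau)\in D$. Then $w_n=\bar w_n$ and $\theta_n\in\{s,\theta_*\}$. There is a sign $\iota\in\{\pm1\}$ such that, with*
$$r=\iota\xi,\qquad k=\frac{\theta_n}sK(r+\ell),\qquad d=\min\{k,1+r\},$$
*we have $r\ge-2\sigma$, and $v_n$ has coordinates*
$$\big(\iota(r-d),\ \operatorname{sh}_{k-d}(\tau+\ell k)\big)+o(1).\tag{5.4}$$
*Furthermore:*

(a) *If $|\xi+\sigma|\ge\varepsilon$, then $\theta_n=s$, $\iota=\operatorname{sgn}(\xi+\sigma)$ and $\chi(Pw_n)=\chi(Py_n)=1$.*

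(b) *If $\theta_n=\theta_*$, then $\iota=-1$.*

*Proof.* We omit the index $n$. By (5.2), $P\bar w\in Q_{\rm low}$, so $w=\bar w$ and $Aw=t\Lambda a_0$. Hence
$$J^{-1}(Jw-\lambda Aw)=x[(\varepsilon(\xi+\sigma),\ \varepsilon^2\tau+\lambda M)].$$
The upper edge of $Q$ has endpoints $(\pm\varepsilon^2,1-\varepsilon)$, where the normal cones are generated by $(\pm1,\varepsilon)$ and $(0,1)$. Since $\lambda M\ge3$, Lemma 5.2 gives
$$Pz=(X_z,1-\varepsilon)+O(\varepsilon^3),$$
where $X_z$ is the point of $[-\varepsilon^2,\varepsilon^2]$ nearest to $\varepsilon(\xi+\sigma)$. Consequently,
$$\phi(w,z)=t^2(1+o(1)),\qquad a_\pm\cdot(Pw-Pz)=\frac2\ell(\pm\xi+\ell)+o(1).\tag{5.5}$$

For $0\le j\le m$, the trial point $y$ with step $s\eta^j$ has $Py\in Q_j$. At this point the test (3.1) reads
$$\chi(Py)\,\nabla h(Py)\cdot(Pw-Pz)\ge\frac\mu2(1+o(1)).$$
If $\chi(Py)=\chi_0$, the left side is at most $8\chi_0/\ell=\mu/4$, so the trial is rejected. If $\chi(Py)=1$, $\nabla h(Py)=a_\iota$ and $\iota\xi\ge-2\sigma$, the left side is at least $1-o(1)$, so the trial is accepted.

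At the first trial point,
$$X-X_*=(1-s)\varepsilon(\xi+\sigma)+sX_z+O(\varepsilon^3).$$
If $|\xi+\sigma|\ge\varepsilon$, this has the sign of $\xi+\sigma$ and modulus at least $s\varepsilon^2-O(\varepsilon^3)\ge2\varepsilon^3$. This proves (a), with $r\geq-\sigma$.

Now let $|\xi+\sigma|<\varepsilon$, so that $|\xi|\le2\sigma$. If the first trial is accepted, then $|X-X_*|>\varepsilon^3$ there, and so $\nabla h=a_\iota$ for some sign $\iota$. If it is rejected, then so are the trials $1,\dots,m-1$. At trial $m$,
$$X-X_*=-(s-\theta_*)\sigma\varepsilon+O(\varepsilon^2)<-\varepsilon^3,$$
so that trial is accepted with $\nabla h=a_-$. This proves (b).

In every case, $Ay$ is a positive multiple of $\Lambda(\iota,-\varepsilon\ell)$, whose squared norm is $\|e_1\|^2+o(1)$. By (5.5),
$$\rho b=t\varepsilon(k+o(1))\,\Lambda(\iota,-\varepsilon\ell).$$
Thus $J^{-1}(Jw-\rho b)$ has coordinates $(\xi',\tau')=(\iota(r-k),\tau+\ell k)+o(1)$.

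The Euclidean projection of $(\varepsilon\xi',\varepsilon^2\tau')$ onto the rhombus $|X|+\varepsilon|T|\le\varepsilon$ is $(\varepsilon\operatorname{sh}_a\xi',\varepsilon^2\operatorname{sh}_a\tau')$, where $a\ge0$ is the least number with
$$|\operatorname{sh}_a\xi'|+\varepsilon^2|\operatorname{sh}_a\tau'|\le1.$$
This projection lies in $Q$, and $a=\max\{|\xi'|-1,0\}+O(\varepsilon^2)=k-d+o(1)$. Lemma 5.2 now yields (5.4). □

### 5.3. Proof of Theorem 5.1

We show by induction that $\bar w_n$ has coordinates $(\xi_n,\tau_n)\in D$. This holds for $\bar w_1=x_0$. Call an iteration *full* if $\theta_n=s$ and *short* if $\theta_n=\theta_*$.

Consider an iteration that starts at $(\xi,\tau)\in D$. In the notation of Lemma 5.3,
$$r+\ell\ge\ell/2,\qquad d_0\le d\le k\le2K,\qquad\text{where } d_0=\min\{\eta^mK\ell/2,\ 1/2\}.$$
The point $x_{n+1}$ has coordinates
$$\xi^+=\iota(r-\beta_nd)+o(1),\qquad\tau^+=(1-\beta_n)\tau+\beta_n\operatorname{sh}_{k-d}(\tau+\ell k)+o(1),\tag{5.6}$$
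and $(\xi_{n+1},\tau_{n+1})=(1-\alpha_{n+1})(\xi^+,\tau^+)$.

**Step 1: three sides of $D$.** We have
$$-\bar\beta-2\sigma\le r-\beta_nd\le r-d_0\inf_j\beta_j,\qquad\operatorname{sh}_{k-d}(\tau+\ell k)\ge\min\{0,-1+\ell d_0\}.$$
These bounds leave margins independent of $\varepsilon$. Hence $|\xi_{n+1}|\le(1+\bar\beta)/2$ and $\tau_{n+1}\ge-1$.

**Step 2: short iterations are never consecutive.** In a short iteration, $\xi=-\sigma+O(\varepsilon)$ and $\iota=-1$. So $\xi^+\ge-\sigma+d_0\inf_j\beta_j-o(1)$. Therefore $\xi_{n+1}\ge\min\{0,\xi^+\}\ge-\sigma+\varepsilon$. If the next iteration starts in $D$, it is full by Lemma 5.3(a).

**Step 3: a potential.** Let
$$W(\xi,\tau)=\tau-c|\xi|,\qquad W_n=W(\xi_n,\tau_n),\qquad\Delta_n=W(\xi^+,\tau^+)-W_n .$$
Since $W$ is positively homogeneous,
$$W_{n+1}\le\max\{0,W_n+\Delta_n\}.\tag{5.7}$$
As $\tau\ge-1$, we have $\operatorname{sh}_{k-d}(\tau+\ell k)\le\tau+1+\ell k$. So in every iteration,
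$$\Delta_n\le1+(\ell+c)k+o(1)\le\Gamma.\tag{5.8}$$

Suppose now that $n\ge N$ and $W_n\ge2K$. Then $\tau\ge2K\ge k-d$, and (5.6) gives
$$\Delta_n=\beta_n\big(d-(1-\ell)k\big)+c\big(|r|-|r-\beta_nd|\big)+o(1).$$
In a short iteration, this is at most $(\ell+c)k+o(1)\le2K\eta^m+o(1)\le\delta$.

In a full iteration, we use
$$|r|\le r+4\sigma,\qquad(1-c)d\le2\ell(1+r),\qquad(1-\ell)k=(2+g)(r+\ell).$$
Together with $c=\beta(1-\ell)$, these give

$$\begin{aligned}\Delta_n&\le\beta_n\big((1-c)d-(1-\ell)k\big)+2cr+4\sigma+o(1)\\&\le-2(1-\ell)(\beta_n-\beta)r-\beta_ng(r+\ell)+4\sigma+o(1)\\&\le-2\delta+8\sigma+o(1)\le-\delta .\end{aligned}$$

Since $\delta\le2K$, (5.7) shows that for $n\ge N$ and $W_n\ge2K$,
$$W_{n+1}\le\begin{cases}W_n-\delta&\text{in a full iteration,}\\ W_n+\delta&\text{in a short iteration.}\end{cases}\tag{5.9}$$

**Step 4: the fourth side of $D$.** Assume that iterations $1,\dots,n-1$ start in $D$. Let $j\le n$ be the last index such that $j\le N$ or $W_j<2K$. By (5.7) and (5.8), $W_j\le2K+N\Gamma$. If $j<n$, then $W_{j+1}\le2K+(N+1)\Gamma$, and (5.9) applies to iterations $j+1,\dots,n-1$. By Step 2, these increase $W$ by at most $\delta$ in total. In either case $W_n\le R-1$, so $\tau_n\le R$. This completes the induction.

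It follows that $\bar w_n\in C$ and $Px_n=O(\varepsilon)$ for all $n$. By (5.3),
$$\langle e_2,q-x_n\rangle\ge t\theta_*/8\qquad\forall n\ge1,\ q\in S,$$
which is (5.1).

**Step 5: constant weights.** Let $\beta_n\equiv\beta$, and put
$$H(r)=\beta\min\{K(r+\ell),1+r\}-r .$$
This function is concave, $H(0)>0$, and $H(r)\le\beta$ for $r\ge0$. For $r\ge c$ we have $K(r+\ell)\ge2r+2\ell\ge1+r$. Since $c\leq\beta$, this gives $H(\beta+\beta^2)=\beta^3$. Hence $H\ge H_*:=\min\{H(0),\beta^3\}>0$ on $[0,\beta+\beta^2]$. As $H_*$ does not depend on $\sigma$, we may also require
$$4\sigma<(1-\sup_n\alpha_n)H_* .$$

We claim that every iteration falls under Lemma 5.3(a), with $r=|\xi_n|\le\beta+\beta^2$. This is true for $\xi_1=0$. If it is true at $n$, then (5.6) gives
$$|\xi^+|=H(r)+o(1)\in[H_*/2,\ \beta+\beta^2].$$
Therefore $2\sigma<|\xi_{n+1}|\le\beta+\beta^2$, which proves the claim at $n+1$.

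So $\chi\circ P=1$ at every point where the algorithm evaluates $A$. Replacing $\chi$ by $1$ changes neither the iterates nor $S$, and $A$ becomes the derivative of the smooth convex function $t^2h\circ P$. □

### 5.4. Consequences

We say that a choice of parameters *works in $E$* if Algorithm 3.4 converges strongly to a point of $S$ for every $C$, every $A$ satisfying Assumption 3.2, and every $x_0\in C$.

**Corollary 5.4.** *Let $E$ be as in Statement 3.1.*

(a) *Admissible parameters with $s=1$ and $\beta_n\equiv\beta$ work in $E$ if and only if $\rho\kappa(E)\le4-2\beta$.*

(b) *All admissible parameters with $\rho=1$ work in $E$ if and only if $\kappa(E)\le2$. This remains true if we impose $s=1$, or if we impose $s=\eta$.*

(c) *Some admissible parameters with $\rho=s=1$ work in $E$ if and only if $\kappa(E)<4$.*

*For $E=L_p$, $1<p\le2$, and $\rho=1$, these three conditions are respectively*
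$$p\ge\frac{5-2\beta}{4-2\beta},\qquad p\ge\frac32,\qquad p>\frac54 .$$

*Proof.* Combine Theorems 4.4 and 5.1. For necessity in (b), take $s$ and a constant weight $\beta$ close to $1$. For sufficiency in (c), take a small constant weight. □

It remains to treat the primal step.

**Proposition 5.5.** *Let $E$ be as in Statement 3.1 and not a Hilbert space. Replace the definition of $v_n$ in Algorithm 3.4 by $v_n=\Pi_C(w_n-\rho J^{-1}b_n)$. For any admissible parameters, there are an intersection $C$ of two half-spaces, a constant operator $A$ with $S\ne\emptyset$, and $x_0\in C\setminus S$ such that $x_n=x_0$ for all $n$.*

*Proof.* We first find $u\ne w$ for which $\nu=Ju-Jw$ and $a=J(w-u)$ are linearly independent. If there were none, the derivative of $\phi(\cdot,w)$ would vanish on the tangent spaces of all spheres centered at $w$. So $\phi(\cdot,w)$ would be constant on each such sphere. Evaluating at multiples of $w$ would give $\phi(u,w)=\|u-w\|^2$ for $w\neq0$, and this identity is trivial for $w=0$. Then $\kappa=1$, a contradiction.

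Put $x_0=w$, let $A\equiv Ma$ with $M>0$, and let
$$C=\{x:\langle\nu,x-w\rangle\le0,\ \langle a,w-x\rangle\le\|a\|^2/(s\rho)\}.$$
Then $S$ is the face of $C$ on which the second constraint is active. It is nonempty by linear independence, and $w\notin S$.

Let $z=\Pi_Sw$. Then $Jw-Jz=c_1\nu+c_2a$, where $c_1\ge0$ and $c_1\langle\nu,z-w\rangle=0$. For $\lambda M\ge c_2$ we get $Jw-\lambda Ma-Jz\in N_C(z)$, so $z=\Pi_CJ^{-1}(Jw-\lambda Aw)$. For large $M$, the test (3.1) holds at the first trial.

Thus $x_n=w$ implies $w_n=w$, $\rho b_n=a$ and $v_n=\Pi_Cu$. Since $Ju-Jw=\nu\in N_C(w)$, we have $v_n=w$, and so $x_{n+1}=w$. □

## 6. CONCLUSION

For constant weights and a linesearch starting from the unit step, Algorithm 3.4 converges on all problems satisfying Assumption 3.2 exactly when $\rho\kappa(E)\le4-2\beta$. In Hilbert spaces, this is the exact range of over-relaxation for the Kanzow–Shehu method with these settings.

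In Banach spaces, Theorem 4.6 of [11] does not hold in its stated generality under either explicit reading of (1.2). With the dual step it fails whenever $\kappa(E)>2$, and with the primal step it fails in every non-Hilbert space. Our counterexamples do not concern the implicit Bregman projection onto the hyperplane. For $s<1$ and constant weights, we have not settled the range $4-2\beta<\rho\kappa(E)\le(4-2\beta)/s$.
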